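# A weak ergodic theorem for the modified Mann algorithm for the general split problem of demicontractive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the modified Mann algorithm for a consistent general split common fixed point problem in Hilbert spaces, with demicontractive operators satisfying the demiclosedness principle. Each of the three constraints receives its own step size. Apart from an upper bound ensuring stability, we assume only that each step size sequence has a divergent sum. We divide the iterations into sweeps, in which every constraint accumulates a total step of at least one. We prove that the iterates converge weakly to a solution along a set of sweeps of density one, and that their Cesàro means over sweeps converge weakly to the same solution. Weak cluster points of the averages over $L$ consecutive sweeps lie within $O(L^{-1/2})$ of every constraint set, and this order is optimal. If two of the step size sequences are comparable, the whole sequence converges weakly, which contains the theorem of Charoensawan and Suparatulatorn. The ergodic theorem is false for four constraints, but a restarted algorithm converges strongly for any finite number.

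**Keywords:** general split common fixed point problem, demicontractive operator, Mann algorithm, weak ergodic convergence

**2020 MSC:** 47J25, 47H10, 47H25, 65K10.

## 1. Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces and let $A,B:\mathcal H_1\to\mathcal H_2$ be bounded linear operators. Given closed convex sets $C$ and $Q$, the Split Feasibility Problem (SFP) of Censor and Elfving [9] asks for $x\in C$ with $Ax\in Q$. Its standard solver is Byrne's CQ algorithm [6]. Censor and Segal [12] replaced the two sets by the fixed point sets of operators $U$ and $T$. The resulting Split Common Fixed Point Problem (SCFP) was treated for demicontractive operators by Moudafi [20] and Zheng et al. [24]. Kangtunyakarn [18] added the constraint $Bx\in Q$ to the SFP, obtaining the General Split Feasibility Problem (GSFP).

Charoensawan and Suparatulatorn [13] combined these extensions in the General Split Common Fixed Point Problem (GSCFP):
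$$\text{find } x\in Fix(U)\ \text{ with }\ Ax\in Fix(T)\ \text{ and }\ Bx\in Fix(T).\tag{1}$$
They proposed the following method.

**Algorithm 1.1.** Starting from $x_0\in\mathcal H_1$, set
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n\big[Ux_n-\tau\big(A^*(I-T)Ax_n+B^*(I-T)Bx_n\big)\big].$$

Suppose that $U$ and $T$ are demicontractive with constants $k_1,k_2\in[0,1)$, that $I-U$ and $I-T$ are demiclosed at zero, and that the solution set $\Omega$ is nonempty. By [13, Theorem 3.2], $x_n$ converges weakly to $p=\lim P_\Omega x_n$ if
$$0<a\le\alpha_n\le b<\frac{1-k_1}{2},\qquad 0<\tau<\frac{1-k_2}{4b\max\{\|A\|^2,\|B\|^2\}}.\tag{2}$$

Related methods allow step sizes independent of the operator norms [14], converge strongly [19], or handle multiple output sets [23]. General results on combinations of such operators and their parameter ranges are given in [7, 8]. In these convergence theorems, every constraint is used at each iteration, or at least once in every window of a fixed length.

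A much weaker requirement is that the step sizes assigned to each constraint have a divergent sum. In finite dimensions this suffices for projections, by Aharoni and Censor [1], and for continuous cutters, by Censor, Reem and Zaknoon [11]. In infinite dimensions, the deterministic results known to us that allow unbounded waiting times need additional structure. Examples are linearity [2], a weak internal point or three metric projections [15], compactness or interiority assumptions [3], and a growth restriction on the waiting times [21].

In this work we study
$$x_{n+1}=x_n-\alpha_n(I-U)x_n-\beta_nA^*(I-T)Ax_n-\gamma_nB^*(I-T)Bx_n\tag{3}$$
under the same assumptions on the operators as in [13]. For the nonnegative step sizes it is enough that
$$\sup_n\left(\frac{\alpha_n}{1-k_1}+\frac{\|\beta_nA^*A+\gamma_nB^*B\|}{1-k_2}\right)<1,\qquad \sum_n\alpha_n=\sum_n\beta_n=\sum_n\gamma_n=\infty.\tag{4}$$
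Thus the steps may vanish at unrelated rates, and any constraint may be ignored for arbitrarily long periods. A *sweep* ends as soon as each of the three step sizes has accumulated a sum of at least one since the previous sweep ended.

Our main result, Theorem 3.4, shows that under (4) the iterates converge weakly to $p$ along a set of sweeps of density one. If one iterate is chosen arbitrarily from each sweep, the Cesàro means of these iterates converge weakly to $p$. The theorem also gives an asymptotic bound of optimal order $L^{-1/2}$ for averages over $L$ sweeps. To our knowledge, no convergence theorem for (1) in infinite dimensions was available under (4) alone.

If two of the three step size sequences are comparable, no sweeps need to be discarded (Theorem 3.5). This contains [13, Theorem 3.2]. In general exceptional sweeps do occur. Moreover, three is the largest number of constraints for which divergent sums suffice: with four, all the iterates can be strictly separated from the solution set by a hyperplane.

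The closest earlier work in method is that of Dye and Reich [15] and of Borodin and Kopecká [5] on arbitrary products of projections. In particular, the idea of passing from one weak cluster point to another that is farther from a common point of the sets is used in [5]. For metric projections, repeating the same operator has no effect. In (3), a long run of steps for one constraint can change the weak limit. Lemma 3.3 controls this motion, and its estimate can be summed over consecutive sweeps.

Section 2 collects the background. Section 3 proves the convergence theorems, including one for a restarted algorithm with any finite number of constraints. Section 4 gives examples on their sharpness.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space. We write $\rightharpoonup$ for weak convergence, $\omega_w(x_n)$ for the set of weak cluster points of $\{x_n\}$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$.

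**Definition 2.1.** Let $k<1$. An operator $S:\mathcal H\to\mathcal H$ with a fixed point is *$k$-demicontractive* if
$$\langle x-Sx,x-z\rangle\ge\frac{1-k}{2}\|x-Sx\|^2\qquad(x\in\mathcal H,\ z\in Fix(S)).\tag{5}$$

The case $k=0$ is quasi-nonexpansiveness, and metric projections satisfy (5) with $k=-1$. The set $Fix(S)$ consists exactly of those $z$ that satisfy the inequality in (5) for every $x$. Hence it is closed and convex.

**Definition 2.2.** A sequence $\{x_n\}$ is *Fejér monotone* with respect to $\Omega$ if $\{\|x_n-z\|\}$ is nonincreasing for each $z\in\Omega$.

**Definition 2.3.** The operator $I-S$ is *demiclosed at zero* if $y_n\rightharpoonup y$ and $y_n-Sy_n\to0$ together imply $y=Sy$.

**Lemma 2.4.** *Let $\{x_n\}$ be Fejér monotone with respect to a nonempty closed convex set $\Omega$. Then $P_\Omega x_n$ converges strongly to some $p\in\Omega$, and*
$$\lim_n\|x_n-p\|\le d(x_0,\Omega),\qquad \omega_w(x_n)\cap\Omega\subset\{p\}.$$

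*Proof.* The strong convergence is part of [3, Theorem 2.16]. The inequality follows because $d(x_n,\Omega)$ is nonincreasing. If a subsequence converges weakly to $w\in\Omega$, then $\langle w-P_\Omega x_n,x_n-P_\Omega x_n\rangle\le0$ gives $\|w-p\|^2\le0$ in the limit. ∎

The sequence and the point $p$ lie in a closed ball of a separable closed subspace. The weak topology on this ball is compact and metrizable, so $\omega_w(x_n)$ is weakly compact. We also need the Koopman–von Neumann lemma.

**Lemma 2.5** ([22, Theorem 1.20]). *If the Cesàro means of a bounded nonnegative sequence tend to zero, then the sequence tends to zero along a set of indices of density one.*

## 3. Main Results

It is convenient to allow $m$ constraints. Throughout this section we assume, for $i=1,\dots,m$, that:

- $A_i$ is a bounded linear operator from $\mathcal H_1$ to a real Hilbert space $\mathcal K_i$;
- $T_i:\mathcal K_i\to\mathcal K_i$ is $\kappa_i$-demicontractive, where $\kappa_i<1$;
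- $I-T_i$ is demiclosed at zero;
- the closed convex sets $C_i=A_i^{-1}(Fix(T_i))$ have a nonempty intersection $\Omega$.

The GSCFP is the case $m=3$ with $(A_1,A_2,A_3)=(I,A,B)$ and $(T_1,T_2,T_3)=(U,T,T)$.

**Algorithm 3.1.** Choose $x_0\in\mathcal H_1$. With step sizes $\lambda_{n,i}\ge0$, compute
$$e_{n,i}=(I-T_i)A_ix_n,\qquad x_{n+1}=x_n-\sum_{i=1}^m\lambda_{n,i}A_i^*e_{n,i}.\tag{6}$$
The step sizes may depend on the iterates. They are subject to two conditions.

**(C1)** There is $\rho\in(0,1)$ such that, for all $n$,
$$\Big\|\sum_i\lambda_{n,i}A_i^*e_{n,i}\Big\|^2\le\rho\sum_i(1-\kappa_i)\lambda_{n,i}\|e_{n,i}\|^2 .$$

**(C2)** $\sum_n\lambda_{n,i}=\infty$ for every $i$.

Testing against a unit vector and using the Cauchy–Schwarz inequality gives
$$\Big\|\sum_i\lambda_{n,i}A_i^*e_{n,i}\Big\|^2\le\Big\|\sum_i\frac{\lambda_{n,i}A_i^*A_i}{1-\kappa_i}\Big\|\sum_i(1-\kappa_i)\lambda_{n,i}\|e_{n,i}\|^2.\tag{7}$$
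So for the GSCFP, (4) implies (C1) and (C2).

One can also avoid operator norms, in the manner of [14]. Take weights $w_{n,i}\in[0,1]$ with $\sum_nw_{n,i}=\infty$ and put
$$\lambda_{n,i}=w_{n,i}\,\frac{\rho\sum_l(1-\kappa_l)w_{n,l}\|e_{n,l}\|^2}{\|\sum_lw_{n,l}A_l^*e_{n,l}\|^2},$$
reading the fraction as $1$ if its denominator vanishes. Then (C1) holds. By (7) the fraction is bounded away from zero, so (C2) holds too.

For an interval of integers $J=[a,b)$, possibly empty, define the *mass* of the index $i$ by
$$\mu_i(J)=\sum_{n\in J}\min\{\lambda_{n,i},1\}.$$
Put $t_0=0$, and let $t_{j+1}$ be the least $t>t_j$ with $\mu_i([t_j,t))\ge1$ for all $i$. It exists by (C2). The interval $I_j=[t_j,t_{j+1})$ is the $j$-th *sweep*.

Call an interval *simple* if at most two indices have mass greater than $2$ on it. Call it *$N$-simple* if it is a union of $N$ consecutive simple intervals. Subintervals inherit these properties. An index that is last to reach mass $1$ in a sweep has mass less than $2$ on that sweep. Therefore **every sweep is simple when $m\le3$**, however long it is.

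**Lemma 3.1.** *Put $g_{n,i}=A_i^*e_{n,i}$ and $r_{n,i}=(1+\|A_i\|)\|e_{n,i}\|$. Then:*

*(P1) $x_{n+1}=x_n-\sum_i\lambda_{n,i}g_{n,i}$, where $\|g_{n,i}\|\le r_{n,i}$ and $\langle g_{n,i},x_n-z\rangle\ge0$ for all $z\in C_i$.*

*(P2) $\{x_n\}$ is Fejér monotone with respect to $\Omega$, and the series $\sum_n\|x_{n+1}-x_n\|^2$ and $\sum_n\lambda_{n,i}r_{n,i}^2$ converge.*

*(P3) If $x_{n_\nu}\rightharpoonup u$ and $r_{n_\nu,i}\to0$, then $u\in C_i$.*

*Proof.* For $z\in C_i$, (5) gives $\langle g_{n,i},x_n-z\rangle\ge\frac{1-\kappa_i}{2}\|e_{n,i}\|^2$. This proves (P1). Together with (C1), it yields
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-(1-\rho)\sum_i(1-\kappa_i)\lambda_{n,i}\|e_{n,i}\|^2\qquad(z\in\Omega).\tag{8}$$
Summing (8) and using (C1) again proves (P2). Property (P3) follows from $A_ix_{n_\nu}\rightharpoonup A_iu$ and demiclosedness. ∎

Let $p=\lim P_\Omega x_n$. The next two lemmas and Theorem 3.4 use only (P1)–(P3) and (C2).

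Consider intervals $J_\nu=[a_\nu,b_\nu)$ with $a_\nu\to\infty$. Call $i$ *light* for these intervals if $\sup_\nu\mu_i(J_\nu)<\infty$, and *heavy* otherwise. Say that the intervals *join $u$ to $v$* if $x_{a_\nu}\rightharpoonup u$ and $x_{b_\nu}\rightharpoonup v$.

**Lemma 3.2.** *For such intervals, the following hold.*

*(i) If all indices are light, then $\sum_{n\in J_\nu}\|x_{n+1}-x_n\|\to0$.*

*(ii) If $\inf_\nu\mu_i(J_\nu)>0$, then there are $n_\nu\in J_\nu$ with $r_{n_\nu,i}\to0$.*

*(iii) If the intervals join $u$ to $v$, $\inf_\nu\mu_i(J_\nu)>0$, and all indices other than $i$ are light, then $u,v\in C_i$.*

*(iv) If the intervals join $u$ to $v$, and $z\in C_i$ for every heavy $i$, then $\langle v-u,z-p\rangle\ge0$.*

*Proof.* Let $F_\nu$ consist of those $n\in J_\nu$ for which $\lambda_{n,i}>1$ for some light $i$. The cardinalities of these sets are bounded. By (P2) and the Cauchy–Schwarz inequality, for each light $i$,
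$$\sum_{n\in F_\nu}\|x_{n+1}-x_n\|\to0,\qquad \sum_{n\in J_\nu\setminus F_\nu}\lambda_{n,i}\|g_{n,i}\|\le\Big(\mu_i(J_\nu)\sum_{n\ge a_\nu}\lambda_{n,i}r_{n,i}^2\Big)^{1/2}\to0.\tag{9}$$
This proves (i). Assertion (ii) follows from
$$\mu_i(J_\nu)\min_{n\in J_\nu}r_{n,i}^2\le\sum_{n\ge a_\nu}\lambda_{n,i}r_{n,i}^2\to0.$$

For (iii), let $\delta=\inf_\nu\mu_i(J_\nu)$. Take the shortest initial subinterval of $J_\nu$ on which $i$ has mass at least $\delta$. This mass is at most $\delta+1$, so all indices are light for these subintervals. By (ii), they contain indices $n_\nu$ with $r_{n_\nu,i}\to0$. By (i), $x_{n_\nu}\rightharpoonup u$, and (P3) gives $u\in C_i$. Final subintervals give $v\in C_i$ in the same way.

For (iv), let $D=\sup_n\|x_n-z\|$. For $n\in F_\nu$, the difference $\|x_{n+1}-z\|^2-\|x_n-z\|^2$ is at most $2D\|x_{n+1}-x_n\|$. For the other $n\in J_\nu$, (P1) bounds it by
$$\|x_{n+1}-x_n\|^2+2D\sum_{i\text{ light}}\lambda_{n,i}\|g_{n,i}\|.$$
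Hence (9) and (P2) give $\limsup_\nu(\|x_{b_\nu}-z\|^2-\|x_{a_\nu}-z\|^2)\le0$. The expression in parentheses equals
$$\|x_{b_\nu}-p\|^2-\|x_{a_\nu}-p\|^2-2\langle x_{b_\nu}-x_{a_\nu},z-p\rangle .$$
Since $\|x_n-p\|$ converges, its limit is $-2\langle v-u,z-p\rangle$. ∎

The distance from the iterates to $p$ is nonincreasing. The next lemma shows that, across simple intervals, their weak limits move *away* from $p$.

**Lemma 3.3.** *If $N$-simple intervals join $u$ to $v$, then*
$$\|v-u\|^2\le2N\big(\|v-p\|^2-\|u-p\|^2\big).\tag{10}$$

*Proof.* First let $N=1$. Pass to a subsequence so that each mass $\mu_i(J_\nu)$ either is bounded, or is at least $1$ and tends to infinity. At most two indices are then heavy.

If none is heavy, then $u=v$ by Lemma 3.2(i). If only $i$ is heavy, then $u\in C_i$ by Lemma 3.2(iii). Lemma 3.2(iv) gives $\langle v-u,u-p\rangle\ge0$, which is equivalent to
$$\|v-u\|^2\le\|v-p\|^2-\|u-p\|^2 .$$

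Suppose that $i$ and $i'$ are heavy. Let $[a_\nu,c_\nu)$ be the shortest initial subinterval on which both have mass at least $1$. After taking a subsequence and possibly interchanging the two indices, we have $\mu_{i'}([a_\nu,c_\nu))<2$. Thus every index other than $i$ is light for $[a_\nu,c_\nu)$.

Choose $n_\nu\in[a_\nu,c_\nu)$ with $r_{n_\nu,i'}\to0$. Passing to a further subsequence, we may assume that $x_{n_\nu}\rightharpoonup w$, that $x_{c_\nu}$ converges weakly, and that $i$ has mass at least $1/2$ on a fixed one of $[a_\nu,n_\nu)$ and $[n_\nu,c_\nu)$. Then $w\in C_{i'}$ by (P3), and $u,w\in C_i$ by Lemma 3.2(iii).

Apply Lemma 3.2(iv) to $[a_\nu,n_\nu)$ with $z=u$, and to $[n_\nu,b_\nu)$ with $z=w$. We obtain $\langle w-u,u-p\rangle\ge0$ and $\langle v-w,w-p\rangle\ge0$. Therefore
$$\|v-p\|^2-\|u-p\|^2\ge\|w-u\|^2+\|v-w\|^2\ge\tfrac12\|v-u\|^2 .$$

For general $N$, pass to a subsequence along which the iterates at all the division points converge weakly. Add the $N$ resulting inequalities and use the Cauchy–Schwarz inequality. ∎

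**Theorem 3.4.** *Let $\{x_n\}$ be generated by Algorithm 3.1 under (C1) and (C2). Suppose that $m\le3$, as in the GSCFP, and put $N=1$. More generally, let $m$ be arbitrary and suppose that all sweeps are $N$-simple for a fixed $N$. Choose any $y_j\in\{x_n:n\in I_j\}$ for each $j$, and let $p=\lim P_\Omega x_n\in\Omega$.*

*(i) For every weak neighbourhood $V$ of $p$ there is a constant $K$, independent of $L$, such that for all $L\ge1$,*
$$\limsup_{j\to\infty}\#\{l\in[j,j+L):\ x_n\notin V\text{ for some }n\in I_l\}\le K.$$

*(ii) There is a set $G$ of nonnegative integers of density one such that $x_n\rightharpoonup p$ as $n\to\infty$ in $\bigcup_{j\in G}I_j$.*

*(iii) For every $h\in\mathcal H_1$,*
$$\lim_{L\to\infty}\ \sup_{j\ge0}\ \frac1L\sum_{l=j}^{j+L-1}|\langle y_l-p,h\rangle|=0.$$
*In particular, $\frac1L(y_0+\dots+y_{L-1})\rightharpoonup p$.*

*(iv) For fixed $L$, every weak cluster point $y$ of $\frac1L(y_j+\dots+y_{j+L-1})$, as $j\to\infty$, satisfies*
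$$\max_i d(y,C_i)\le\sqrt{2N/L}\;d(x_0,\Omega).$$

*Proof.* Put $\Phi(x)=\max_id(x,C_i)$. This function is convex and weakly lower semicontinuous, and it vanishes exactly on $\Omega$.

Let $j_\nu\to\infty$. For $0\le l<L$, let $n_{\nu,l}\in I_{j_\nu+l}$ and suppose that $x_{n_{\nu,l}}\rightharpoonup w_l$. We claim that
$$\sum_{l=0}^{L-1}\Phi(w_l)^2\le2N\,d(x_0,\Omega)^2.\tag{11}$$
We may assume that $x_{t_{j_\nu+l}}\rightharpoonup u_l$ for $0\le l\le L$. Fix $l<L$ and $i$. By Lemma 3.2(ii) and (P3), along a subsequence there are $n'_\nu\in I_{j_\nu+l}$ with $x_{n'_\nu}\rightharpoonup w'\in C_i$. We may also assume that the order of $n'_\nu$ and $n_{\nu,l}$ does not depend on $\nu$.

These two indices cut the sweep into three $N$-simple intervals. Adding the three instances of (10) gives
$$d(w_l,C_i)^2\le\|w_l-w'\|^2\le2N\big(\|u_{l+1}-p\|^2-\|u_l-p\|^2\big).$$
Take the maximum over $i$ and sum over $l$. Since $\|u_L-p\|\le d(x_0,\Omega)$ by Lemma 2.4, the claim follows.

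In (iv), passing to a subsequence lets us write $y=\frac1L\sum_lw_l$ with $w_l$ as above. The convexity of $\Phi^2$ and (11) prove (iv).

For (i), we may take $V$ weakly open. The set $\omega_w(x_n)\setminus V$ is weakly compact, and it misses $\Omega$ by Lemma 2.4. Hence $\Phi\ge\eta$ on this set for some $\eta>0$.

Call a sweep *bad* if one of its iterates lies outside $V$. Suppose that infinitely many windows of $L$ consecutive sweeps contain $K'$ bad sweeps. Along a subsequence, these occupy the same positions in the window. Choose an iterate outside $V$ in each of them and any iterate in each remaining sweep, and pass to weak limits. Then (11) gives $K'\eta^2\le2Nd(x_0,\Omega)^2$. This proves (i) with $K=2Nd(x_0,\Omega)^2/\eta^2$.

Now fix $L_0$. By (i), there is $j_0$ such that each window of $L_0$ sweeps starting at or after $j_0$ contains at most $K$ bad sweeps. Hence every window of $L$ sweeps contains at most $j_0+K(L/L_0+1)$ bad sweeps. As $L_0$ is arbitrary, the proportion of bad sweeps tends to zero as $L\to\infty$, uniformly in the position of the window. Since $\{x_n\}$ is bounded, the choice $V=\{x:|\langle x-p,h\rangle|<\varepsilon\}$ with $\varepsilon>0$ arbitrary proves (iii).

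Finally, let $d_w$ be a metric for the weak topology on the ball described after Lemma 2.4. The same argument shows that the Cesàro means of $\max_{n\in I_j}d_w(x_n,p)$ tend to zero. Lemma 2.5 gives (ii). ∎

Call two nonnegative sequences *comparable* if each is bounded by a constant multiple of the other.

**Theorem 3.5.** *Assume (C1) and (C2). Suppose that the indices can be divided into at most two groups, within each of which the step size sequences are comparable. Then $x_n\rightharpoonup p$. For the GSCFP, this applies whenever two of $\{\alpha_n\},\{\beta_n\},\{\gamma_n\}$ are comparable.*

*Proof.* For each group $S$, put
$$C_S=\bigcap_{i\in S}C_i,\qquad\lambda_{n,S}=\sum_{i\in S}\lambda_{n,i},\qquad g_{n,S}=\frac1{\lambda_{n,S}}\sum_{i\in S}\lambda_{n,i}g_{n,i},\qquad r_{n,S}=\max_{i\in S}r_{n,i},$$
with $g_{n,S}=0$ if $\lambda_{n,S}=0$. Comparability gives $\sum_n\lambda_{n,S}r_{n,S}^2<\infty$. Thus (P1)–(P3) and (C2) hold for a system with at most two indices. For this system every interval is simple.

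By Theorem 3.4(ii), $p\in\omega_w(x_n)$. Any $u\in\omega_w(x_n)$ can therefore be joined to $p$. Then (10) reads $\|u-p\|^2\le-2\|u-p\|^2$, so $u=p$. ∎

**Corollary 3.6.** *In Algorithm 1.1, let $\alpha_n\ge0$ and replace $\tau$ by $\tau_n\ge0$. If*
$$\sup_n\alpha_n\left(\frac1{1-k_1}+\frac{\tau_n\|A^*A+B^*B\|}{1-k_2}\right)<1,\qquad\sum_n\alpha_n=\sum_n\alpha_n\tau_n=\infty,$$
*then $x_n\rightharpoonup\lim P_\Omega x_n$.*

This is Theorem 3.5 with $\beta_n=\gamma_n=\alpha_n\tau_n$. Under (2), each of the two terms in the supremum is bounded by a constant less than $1/2$. So the corollary contains [13, Theorem 3.2]. For the SCFP and the SFP we have $m=2$, and Theorem 3.5 requires no comparability. For the GSFP, taking $\kappa_i=-1$ gives the following.

**Corollary 3.7.** *Suppose that the GSFP has a solution, and take $U=P_C$ and $T=P_Q$ in (3). If the three nonnegative step size sequences have divergent sums and*
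$$\sup_n\big(\alpha_n+\|\beta_nA^*A+\gamma_nB^*B\|\big)<2,$$
*then all conclusions of Theorem 3.4 hold with $N=1$.*

For $m\ge4$, the assumption on the sweeps in Theorem 3.4 cannot be dropped (Example 4.3). It becomes unnecessary if the algorithm is restarted once per sweep. The restart below combines ideas from string averaging [10] and Halpern's method [16].

**Algorithm 3.2.** Choose $x_0\in\mathcal H_1$ and $\theta_j\in(0,1)$. Within the sweep $I_j$, perform the steps (6), but denote the output of the last step by $x_j^+$. Then set
$$w_{n,i}=\frac{\min\{\lambda_{n,i},1\}}{\mu_i(I_j)},\qquad \bar x_j=\frac1{m+1}\Big(x_j^++\sum_{i=1}^m\sum_{n\in I_j}w_{n,i}x_n\Big),\qquad x_{t_{j+1}}=\theta_jx_0+(1-\theta_j)\bar x_j .$$

**Theorem 3.8.** *Let $m$ be arbitrary. Assume (C1), (C2), $\theta_j\to0$ and $\sum_j\theta_j=\infty$. Then the sequence generated by Algorithm 3.2 converges strongly to $P_\Omega x_0$.*

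*Proof.* Put $z=P_\Omega x_0$, $s_j=\|x_{t_j}-z\|^2$, and
$$\Delta_j=\sum_i\sum_{n\in I_j}w_{n,i}\big(\|e_{n,i}\|^2+\|x_n-\bar x_j\|^2\big).$$
Inequality (8) applies to each step within a sweep, and $w_{n,i}\le\lambda_{n,i}$. The variance identity for the convex combination $\bar x_j$ therefore gives
$$\|\bar x_j-z\|^2\le s_j-c\Delta_j$$
with a constant $c>0$. By induction, $\|x_n-z\|\le\|x_0-z\|$ for all $n$.

Suppose that $\Delta_{j_\nu}\to0$ and $\bar x_{j_\nu}\rightharpoonup v$. For each $i$ the weights $w_{n,i}$ sum to one over a sweep. Hence there are $n_\nu\in I_{j_\nu}$ with $e_{n_\nu,i}\to0$ and $x_{n_\nu}-\bar x_{j_\nu}\to0$. Demiclosedness gives $v\in\Omega$, so $\langle x_0-z,v-z\rangle\le0$. Consequently, for every $\varepsilon>0$ there is $\eta>0$ such that $\Delta_j<\eta$ implies $\langle x_0-z,\bar x_j-z\rangle\le\varepsilon$.

Expanding the square gives
$$s_{j+1}\le(1-\theta_j)s_j+\theta_j^2\|x_0-z\|^2+(1-\theta_j)\big[2\theta_j\langle x_0-z,\bar x_j-z\rangle-c\Delta_j\big].$$
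The bracket is at most $2\varepsilon\theta_j$ if $\Delta_j<\eta$. It is negative if $\Delta_j\ge\eta$ and $j$ is large. Thus $s_{j+1}\le(1-\theta_j)s_j+3\varepsilon\theta_j$ for large $j$, and $\limsup s_j\le3\varepsilon$. It follows that $s_j\to0$. Finally, $\|x_n-z\|^2\le s_j$ for $n\in I_j$. ∎

## 4. Examples

**Example 4.1 (the step size conditions).** None of the divergent sums in (4) can be omitted. On $\mathbb R$, take $U=0$ and $T=I$. Then $\Omega=\{0\}$ and $x_{n+1}=(1-\alpha_n)x_n$. If $\alpha_n<1$, $\sum\alpha_n<\infty$ and $x_0\ne0$, the limit is nonzero. The choice $U=I$, $T=0$, $A=I$, $B=0$ treats $\{\beta_n\}$, and $\{\gamma_n\}$ is symmetric.

The constant $1$ in (4) cannot be increased for any pair $A,B$. Take $U=-\frac{1+k_1}{1-k_1}I$, $T=-\frac{1+k_2}{1-k_2}I$, and constant positive steps. Then
$$x_{n+1}=(I-2M)x_n,\qquad M=\frac{\alpha I}{1-k_1}+\frac{\beta A^*A+\gamma B^*B}{1-k_2}.$$
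If $\|M\|>1$, the spectral theorem provides $x_0$ with $\|x_n\|\to\infty$.

**Example 4.2 (the order $L^{-1/2}$ is optimal).** *For every even $L\ge2$ there is a GSCFP satisfying our assumptions with $k_1=k_2=0$, together with an orbit of (3) satisfying (4) and $d(x_0,\Omega)\le3/2$, with the following property. For a suitable choice of the $y_j$, one of the cluster points $y$ in Theorem 3.4(iv) satisfies*
$$d(y,Fix(U))\ge\frac1{120\sqrt{30(L+1)}}.$$
*In particular, $x_n$ does not converge weakly to $p$, so the exceptional sweeps in Theorem 3.4(ii) cannot be removed.*

The operators constructed below are not required to be continuous. The use of a weakly null curve of unit vectors goes back to Hundal [17], and a Gaussian curve is used for such a purpose in [4].

*Step 1: a polygonal path with three labels.* Let $\varphi_t\in L^2(\mathbb R)$ be the normalization of $s\mapsto e^{-2(s-t)^2}$. Then $\langle\varphi_s,\varphi_t\rangle=e^{-(s-t)^2}$, and $\varphi_t\rightharpoonup0$ as $t\to\infty$. Put $q_0=0$ and, for $l\ge1$,
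$$\vartheta_l=\sum_{i=1}^l\frac1i,\qquad q_l=\exp\Big(2\sum_{i=2}^l\frac1{i^2}\Big)\varphi_{\vartheta_l},\qquad v_l=q_l-q_{l-1}.$$
We have $\|q_l\|<4$ and $q_l\rightharpoonup0$. The numbers $\langle q_j,q_l\rangle$ increase strictly with $j$ for $0\le j\le l$. Also $\langle v_{l+1},q_l\rangle=\|q_l\|^2(e^{1/(l+1)^2}-1)>0$. Hence
$$\sigma_l:=\min_{1\le j\le l+1}\langle v_j,q_l\rangle\in(0,4),\qquad\sigma_l\le\langle q_1,q_l\rangle\to0 .$$

Adjoin to $L^2(\mathbb R)$, orthogonally, a sequence of mutually orthogonal planes numbered $0,1,2,\dots$. In plane $l$ choose unit vectors $\xi_{l,c}$, $c\in\mathbb Z/3$, with sum zero. Distinct ones have inner product $-1/2$.

Set $h_1=1/(15(L+1))$, $\varepsilon=\sqrt{h_1/2}$ and $\delta_0=0$. Write
$$b_{j,c}=\sum_{l=1}^{j-2}\frac{40}{\delta_l}\xi_{l,c},\qquad b_j=\|b_{j,c}\|,$$
so that $b_1=b_2=0$. For $j=2,3,\dots$ in turn, choose $h_j>0$ with $1/h_j$ an integer multiple of $3$, and then $\delta_{j-1}$, so that
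$$h_j(b_j+b_j^2)\le\tfrac12\min\{\sigma_{j-1},\sigma_j\},\qquad\delta_{j-1}=\tfrac12\min\{h_{j-1},h_j,\sigma_{j-1}\}.\tag{12}$$
This is possible because $b_j$ involves only $\delta_1,\dots,\delta_{j-2}$.

Let $q(s)$ and $\chi_c(s)$ be the piecewise linear curves with values $q_l$ and $\delta_l\xi_{l,c}$ at the integers $l\ge0$. Let $\psi(s)=\max\{0,\min\{s,1-s\}\}$. Take the grid $0=s_0<s_1<\cdots$ with spacing $h_j$ on $[j-1,j]$.

Define $\zeta_0=0$ and $\zeta_k=\zeta_{k-1}+h_jb_{j,k+1}$ when $s_k\in(j-1,j]$, reading labels modulo $3$. Since $\sum_cb_{j,c}=0$, for $s_k\in[j-1,j]$ the vector $\zeta_k$ is one of $0$, $h_jb_{j,2}$ and $-h_jb_{j,1}$. Put
$$p_k=q(s_k)-\chi_k(s_k)+\zeta_k-\varepsilon\psi(s_k)\xi_{0,k}.$$
Then $p_0=0$, $p_1\neq0$, $\|p_k\|\le7$ and $p_k\rightharpoonup0$. Give the edge $[p_{k-1},p_k]$ the label $k+1$. We claim that
$$\langle p_k-p_{k-1},p_{k'}\rangle\ge0\qquad\text{whenever }k'\not\equiv k+1\pmod 3.\tag{13}$$

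Let $c=k+1$, $s_k\in(j-1,j]$ and $s_{k'}\in[j'-1,j']$. Then
$$(p_k-p_{k-1})/h_j=v_j+b_{j,c}+g+g_0.$$
The vector $g$ comes from the $\chi$ terms. It lies in planes $j-1$ and $j$ (only in plane $1$ if $j=1$), and $\|g\|\le1$ by (12). The vector $g_0$ lies in plane $0$, vanishes unless $j=1$, and has norm at most $\varepsilon/h_1$.

Apart from its component in plane $0$, the point $p_{k'}$ is a convex combination of
$$Z_l=q_l-\delta_l\xi_{l,k'}+\zeta_{k'},\qquad l\in\{j'-1,j'\},$$
where $Z_0=0$. The vector $\zeta_{k'}$ lies in planes $1,\dots,j'-2$. Therefore $|\langle b_{j,c},\zeta_{k'}\rangle|\le h_{j'}b_{j'}^2\le2$.

If $1\le l\le j-2$, then $g\perp Z_l$ and
$$\langle v_j+b_{j,c}+g,Z_l\rangle\ge-16+20-2>0 .$$
If $l\ge\max\{1,j-1\}$, then $b_{j,c}\perp\xi_{l,k'}$, and (12) gives
$$\langle v_j+b_{j,c}+g,Z_l\rangle\ge\sigma_l-\delta_l-h_{j'}(b_{j'}+b_{j'}^2)\ge0 .$$
Plane $0$ contributes only if $j=1$ and $s_{k'}<1$. Its contribution is then at least $-\varepsilon^2s_{k'}/h_1=-s_{k'}/2$. The remaining contribution is $s_{k'}\langle q_1+g,q_1-\delta_1\xi_{1,k'}\rangle\ge s_{k'}/2$. This proves (13).

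*Step 2: repeating the path.* Let $E$ be the closed linear span of the $p_k$. Let $K_c$ be the closed convex cone generated by $\{p_k:k\not\equiv c\}$, and put
$$K_c^*=\{d\in E:\langle d,w\rangle\ge0\text{ for all }w\in K_c\}.$$
An edge with label $c$ lies in $K_c$. By (13), its direction lies in $K_c^*$.

If $w\in K_0\cap K_1\cap K_2$, then $\langle p_k,w\rangle$ is nondecreasing, starts at $0$ and tends to $0$. Hence $w\perp E$, and $w=0$. By the bipolar theorem, $K_0^*+K_1^*+K_2^*$ is dense in $E$.

We build a longer path in passes $r=1,2,\dots$. Pass $r$ starts at a point $o_r$ with $\|o_r\|\le1/r$, where $o_1=0$. Its outward part follows $o_r+p_0,\dots,o_r+p_r$, with the labels above. By density, choose $d_c\in K_c^*$ such that
$$o_{r+1}=o_r+p_r+d_0+d_1+d_2$$
has norm at most $1/(r+1)$. The return part repeats the increments $d_0/M,d_1/M,d_2/M$, with labels $0,1,2$, exactly $M$ times. Take $M$ so large that this part stays within $1/r$ of the segment $[o_r+p_r,o_{r+1}]$.

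Scale the whole path by $1/9$. Subdivide every edge into at least two steps with the same label, so finely that the resulting vertices $u_n$ satisfy $\sum_n\|u_{n+1}-u_n\|^2\le1/256$. Then $\|u_n\|\le1$, and:

- (a) if step $n$ has label $c$, then $u_{n+1}-u_n\in K_c^*$;
- (b) every weak cluster point of the $u_n$ whose steps have label $c$ lies in $K_c$.

For (b), such points on the outward part of pass $r$ are within $1/r$ of $K_c$. Points on the return parts tend weakly to $0$ as $r\to\infty$.

*Step 3: the operators.* Put $f_n=\varphi_{\vartheta_{n+1}/100}$ and $\eta_n=\|u_{n+1}-u_n\|+\|f_{n+1}-f_n\|>0$. Since $\|\varphi_s-\varphi_t\|^2\le2(s-t)^2$, we have $\sum_n\eta_n^2\le1/64$. In $\mathcal H_1=E\times L^2(\mathbb R)\times\mathbb R$, define
$$a_n=\Big(2+16\sum_{l\ge n}\eta_l^2-\|u_n\|^2\Big)^{1/2},\qquad x_n=(u_n,a_nf_n,1),\qquad D_c=K_c\times\{0\}\times\mathbb R .$$
Then $1\le a_n\le3/2$ and $|a_{n+1}-a_n|\le8\eta_n^2+\eta_n\le2\eta_n$. Hence $\|x_{n+1}-x_n\|\le4\eta_n$. Also $\|x_n\|^2-\|x_{n+1}\|^2=16\eta_n^2$, so the points $x_n$ are distinct. If step $n$ has label $c$, then (a) gives
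$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_{n+1}-x_n\|^2\qquad(z\in D_c).\tag{14}$$

Define $W_cx_n=2x_{n+1}-x_n$ when step $n$ has label $c$, and $W_cx=P_{D_c}x$ at all other points. Then $Fix(W_c)=D_c$. Inequality (14) is equivalent to $\|W_cx_n-z\|\le\|x_n-z\|$, so $W_c$ is quasi-nonexpansive.

To check demiclosedness, let $z_\nu\rightharpoonup z$ and $z_\nu-W_cz_\nu\to0$. If $W_cz_\nu=P_{D_c}z_\nu$ infinitely often, then $z\in D_c$. Otherwise $z_\nu=x_{n_\nu}$ eventually, where step $n_\nu$ has label $c$. Each such point has a nonzero residual, so $n_\nu\to\infty$. Now (b) and $f_n\rightharpoonup0$ give $z\in D_c$.

Take $\mathcal H_2=\mathcal H_1\times\mathcal H_1$ and
$$U=W_0,\qquad T(x,x')=(W_1x,W_2x'),\qquad Ax=(x,0),\qquad Bx=(0,x).$$
At a step with label $0$, $1$ or $2$, set $\alpha_n$, $\beta_n$ or $\gamma_n$, respectively, equal to $1/2$ and the other two equal to $0$. Then (3) generates $\{x_n\}$, and (4) holds. Moreover, $\Omega=\{0\}\times\{0\}\times\mathbb R$ and $d(x_0,\Omega)\le3/2$.

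*Step 4: the averages.* The functional $\ell(u)=-\langle u,\xi_{0,0}\rangle$ has norm at most $1$ on $E$. We have $\ell(p_k)=\varepsilon\psi(s_k)$ if $3\mid k$, and $\ell(p_k)=-\varepsilon\psi(s_k)/2$ otherwise. In particular, $\ell\le0$ on $K_0$.

Consider the $3(L+1)$ edges with parameter in $[2/5,3/5]$. On them $\ell\ge-\varepsilon/4$, and $\ell\ge2\varepsilon/5$ at the vertices $p_k$ with $3\mid k$. Every sufficiently late pass contains a translated and scaled copy of this stretch.

Each edge gives its label mass at least $1$, so any three consecutive edges of the copy contain the last step of a sweep. Thus the copy contains $L$ consecutive complete sweeps. Any two consecutive ones contain a step with label $1$ and a later step with label $2$. Hence they contain an iterate corresponding to a vertex $p_k$ with $3\mid k$.

Split the $L$ sweeps into consecutive pairs, and choose such an iterate as one of the two $y_j$ in each pair. In pass $r$, the value of $\ell$ on the first component of the average is at least
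$$\frac19\left(\frac12\Big(\frac{2\varepsilon}5-\frac\varepsilon4\Big)-\frac1r\right)\longrightarrow\frac{\varepsilon}{120}.$$
A weak cluster point $y$ of these averages therefore satisfies $d(y,D_0)\ge\varepsilon/120$, as asserted. ∎

**Example 4.3 (no ergodic theorem for four constraints).** *There is a problem with $m=4$ satisfying the assumptions of Section 3, and an orbit of Algorithm 3.1 satisfying (C1) and (C2), whose closed convex hull has distance at least $1$ from the solution set.*

Add to Example 4.2 the constraint $A_4=I$, $T_4=P_D$, where $D$ is the half-space
$$D=\big\{(u,f,s):\ s\le18\langle u,p_1\rangle/\|p_1\|^2\big\}.$$
For large $r$, the iterate of pass $r$ at the vertex $(o_r+p_1)/9$ lies in $D$. At each such iterate, insert one step with $\lambda_{n,4}=1/2$ and all other step sizes zero. Set $\lambda_{n,4}=0$ at all other steps. The inserted steps do not move the iterate, and (C1) and (C2) hold.

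The solution set is now $\{0\}\times\{0\}\times(-\infty,0]$, while every iterate has last coordinate $1$. Hence no subsequence of the iterates, and no sequence of their convex combinations, converges weakly to a solution. ∎

## 5. Conclusion

Under the stability condition (C1), divergence of the three step size sums is enough for the modified Mann algorithm to solve a consistent GSCFP with demicontractive operators satisfying the demiclosedness principle. The convergence is weak, and it holds in the mean over sweeps and along a set of sweeps of density one. The whole sequence converges weakly when two step size sequences are comparable, but not in general. With four constraints, no averaging of the original iterates works in general, whereas one anchored restart per sweep gives strong convergence for any finite number of constraints.
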